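\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\osc}{osc}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TOT}{T^{\mathrm{OT}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a Short Convergence Proof for Semi-Relaxed Sinkhorn:\\
Three Gaps from One Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorems of
Fukunaga and Kasai for the Semi-Relaxed Sinkhorn (SR--Sinkhorn) algorithm.
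Those theorems bound the functional value gap, the \emph{marginal constraint
gap} and the \emph{OT distance gap}. Their original proof estimates the
regularized optimum and then the distance of the iterates from it. We show that
both stages can be skipped. Two rearrangements of the update rule bound all
three gaps through the oscillation of a single step, and this oscillation decays
geometrically. The resulting inequalities imply the original ones, including
their constants. They also control the marginal in $\ell_1$ instead of
$\ell_\infty$, and remove a factor $n$ from the bound on the OT distance gap.
\end{abstract}

\section{Introduction}

The optimal transport (OT) problem asks for the cheapest coupling of two
distributions. On $n$ points it is commonly solved by entropy regularization and
the Sinkhorn algorithm \cite{Cuturi}, which reaches accuracy $\epsilon$ in
$\tilde{\mathcal O}(n^2/\epsilon^2)$ operations \cite{DGK,LYW}. The semi-relaxed
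OT (SROT) problem keeps one marginal constraint and replaces the other by a
penalty \cite{Blondel}. For the Kullback--Leibler (KL) penalty, Le et al.\
\cite{Le} analyzed the corresponding SR--Sinkhorn algorithm in terms of the
objective value. Fukunaga and Kasai \cite{FK} reproved a bound of this kind and
added their two main results. One bounds the violation of the relaxed
constraint. The other bounds the excess of the cost of the rounded iterate over
the OT distance.

The only proof of these two results that we know is the one in \cite{FK}. It
bounds the optimal dual pair $(u^*,v^*)$ and proves that the dual iterates
converge to it, using lemmas of \cite{Pham}. It transfers this convergence to
the logarithms of the transport matrices and then to the matrices. It next
proves a sign lemma and a second, sharper bound for $u^*$. Finally, it compares
regularized objective values and applies the rounding lemma of \cite{AWR}. The
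analysis of the objective in \cite{Le} also passes through $(u^*,v^*)$.

However, none of the three gaps is defined in terms of the regularized optimum.
This paper compares each iterate with the \emph{next iterate} instead. Let
$\theta_k$ be the largest minus the smallest entry of $(u^{(k)}-u^{(k+1)})/\eta$,
where $u^{(k)}$ is the row potential and $\eta$ is the entropy parameter.

\medskip
\noindent{\bf Our contributions.}
\begin{itemize}
\item[(i)] {\bf functional value gap:} One rearrangement of the update rule,
together with the tangent inequality for KL, bounds this gap in terms of
$\theta_k$ ({\bf Theorem \ref{thm:f}}).
\item[(ii)] {\bf marginal constraint gap:} A second rearrangement bounds this
gap in one line ({\bf Theorem \ref{thm:m}}). The bound holds in $\ell_1$,
whereas that of \cite{FK} is in $\ell_\infty$.
\item[(iii)] {\bf OT distance gap:} This follows from (ii) and the cost
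inequality already used for (i) ({\bf Theorem \ref{thm:d}}). A given accuracy is
reached with a penalty parameter smaller by a factor of order $n$ than in
\cite{FK}.
\end{itemize}
These three proofs use neither the regularized optimum nor the dual problem.
They rest on four elementary lemmas, which are standard in substance and are
proved here in a few lines each.

{\bf Section 2} fixes notation and credits the tools. {\bf Section 3} recalls the
algorithm and states the results of \cite{FK}. {\bf Section 4} proves (i)--(iii)
and deduces those results. {\bf Section 5} tests the marginal bound on an
example.

\section{Preliminaries}

Logarithms, exponentials, quotients and inequalities of vectors and matrices are
entrywise, and so are the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The
\emph{mass} of a non-negative array is the sum of its entries. We write $\one$
for the all-ones vector, $\Delta^n$ for the probability simplex, and
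$t_+=\max\{t,0\}$. We put
$\KL(x,y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$ and
$\Ent(x)=-\sum_i x_i(\log x_i-1)$, and define $\Ent$ for matrices in the same
way. The \emph{oscillation} of a vector is the seminorm
\[
 \osc x=\max_i x_i-\min_i x_i .
\]
The data are a cost matrix $C\in\mathbb R_+^{n\times n}$ and positive vectors
$a,b\in\mathbb R^n$ of masses $\alpha,\beta$. We abbreviate $L=\|C\|_\infty$.

\subsection{Optimal transport}

For $a,b\in\Delta^n$, let $\TOT$ minimize $\ip CT$ over all $T\ge0$ with
$T\one=a$ and $T^\top\one=b$.

The rounding procedure \cite[Algorithm 2]{AWR} produces such a coupling from a
given matrix. It scales down the rows that are too heavy, does the same for the
columns, and adds a rank-one correction. We apply it only to matrices $T>0$ with
$T^\top\one=b$, for which the column step does nothing. With $p=T\one$, the
output is then
\begin{equation}\label{eq:round}
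 Y=X+\frac{(a-X\one)(b-X^\top\one)^\top}{\delta},\qquad
 X_{ij}=\min\Bigl\{1,\frac{a_i}{p_i}\Bigr\}T_{ij},\qquad
 \delta=\sum_i(a_i-p_i)_+ ,
\end{equation}
with $Y=T$ if $\delta=0$. Both vectors in the numerator are non-negative of mass
$\delta$. Hence $Y$ has marginals $a,b$, and $Y-X$ is non-negative of mass
$\delta$.

\subsection{Relaxed optimal transport}

For arbitrary masses and $\tau>0$, the SROT problem is
\begin{equation}\label{eq:srot}
 \min_{T\ge0,\ T^\top\one=b}\ \bigl\{f(T):=\ip CT+\tau\KL(T\one,a)\bigr\}.
\end{equation}
Let $\hat T$ be a minimizer. For $\eta>0$, let $T^*$ be the minimizer of the
strictly convex function $f-\eta\Ent$ on the same set.

\subsection{Earlier analyses of Sinkhorn algorithms}

The oscillation is Hilbert's projective metric in logarithmic coordinates, which
Franklin and Lorenz \cite{FL} applied to matrix scaling. The contraction factor
$\tau/(\tau+\eta)$ of a KL-penalized update is due to Chizat et al.\
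\cite{CPSV}. S\'ejourn\'e et al.\ \cite{SVP} combine the two for a translation
invariant unbalanced algorithm. The oscillation bound in Lemma \ref{lem:soft} is
\cite[Lemma 2.6]{LYW}, and related bounds for a sparsified SR--Sinkhorn appear in
\cite{Sparse}. In the balanced case, the oscillation of a logarithmic marginal
ratio serves as a residual in \cite[Appendix H.6]{He}.

The reduction of the rounded cost to an $\ell_1$ marginal error comes from the
proof of \cite[Theorem 1]{AWR}. Our version, based on Lemma \ref{lem:cost}, is a
weak duality argument close to the certificate of Chin and Schiffer
\cite[Proposition 3]{CS}. The fact that equal masses force a logarithmic ratio to
change sign is applied to $u^*$ in \cite{FK}, following \cite{Nguyen}; we apply
it to the iterate itself. Lastly, splitting a residual into a step and a damping
term is the usual way to analyze Halpern's iteration \cite{Halpern,BCL}, and
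SR--Sinkhorn is such an iteration with a constant weight.

\section{SR--Sinkhorn algorithm}

Put $\lambda=\tau/(\tau+\eta)$ and $T(u,v)_{ij}=e^{(u_i+v_j-C_{ij})/\eta}$. Let
$a^{(k)}$ and $b^{(k)}$ be the row and column sums of
$T^{(k)}=T(u^{(k)},v^{(k)})$. The algorithm \cite{Le,FK} starts from
$u^{(0)}=v^{(0)}=0$ and sets
\begin{align}
 u^{(k+1)}&=\lambda\bigl(u^{(k)}-\eta\log(a^{(k)}/a)\bigr),
   & v^{(k+1)}&=v^{(k)} &&(k\text{ even}),\label{eq:even}\\
 v^{(k+1)}&=v^{(k)}-\eta\log(b^{(k)}/b),
   & u^{(k+1)}&=u^{(k)} &&(k\text{ odd}).\label{eq:odd}
\end{align}
The odd update normalizes the columns. Thus for even $k\ge2$ we have
$b^{(k)}=b$, and $a^{(k)}$ has mass $\beta$. Define the soft minima
\[
 A(v)_i=-\eta\log\sum_j e^{(v_j-C_{ij})/\eta},\qquad
 B(u)_j=-\eta\log\sum_i e^{(u_i-C_{ij})/\eta}.
\]
Then $\eta\log(T(u,v)\one)=u-A(v)$, and likewise for columns, so the two updates
read
\begin{equation}\label{eq:soft}
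 u\leftarrow\lambda\bigl(\eta\log a+A(v)\bigr),\qquad
 v\leftarrow\eta\log b+B(u).
\end{equation}

The results of Fukunaga and Kasai involve the solution $(u^*,v^*)$ of the
regularized dual problem, recalled in Section \ref{sec:recover}, and the
constants
\begin{gather*}
 R=\max\{\|\log a\|_\infty,\|\log b\|_\infty\}
   +\max\Bigl\{\log n,\frac L\eta-\log n\Bigr\},\qquad
 E_k=\frac{4\tau}{\eta}R\,\lambda^{(k-3)/2},\\
 U=L+\eta\log(a_{\max}/a_{\min}),\qquad \gamma=\max\{\alpha,\beta\},\\
 c_1=\Bigl(\frac{2n(\tau+\eta)R}{\tau}+1\Bigr)\beta,\qquad
 c_2=2\beta\log n,\qquad
 c_3=2\log n+1-\max\{\Ent(a),\Ent(b)\}.
\end{gather*}

\begin{theorem}[{\cite[Theorems 4.1, 4.7, 4.9 and 4.11]{FK}}]\label{thm:FK}
Let $k\ge2$ be even. Let $\epsilon'$ be either $E_k$ or any upper bound on
$\|\log(T^{(k)}/T^*)\|_\infty$.
\begin{itemize}
\item[(a)] $f(T^{(k)})-f(\hat T)\le(\beta\|C\|_1+\tau c_1)\epsilon'+\eta c_2$.
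\item[(b)] $\|a^{(k)}-a\|_\infty\le\gamma(E_k+\|u^*\|_\infty/\tau)$, and
 $\|\log(b^{(l)}/b)\|_\infty\le E_l$ for every odd $l\ge1$.
\item[(c)] If $a,b\in\Delta^n$, then
 $\|a^{(k)}-a\|_\infty\le\epsilon'+U/(\tau+\eta)$.
\item[(d)] If $a,b\in\Delta^n$ and $Y$ is the rounding of $T^{(k)}$, then
 \[
 \ip C{Y-\TOT}\le(2nL+\|C\|_1)\epsilon'+\eta c_3+\frac{2nLU}{\tau}.
 \]
\end{itemize}
\end{theorem}

\section{Main results}

Sections \ref{sec:f}--\ref{sec:d} treat the three gaps in turn, and Section
\ref{sec:recover} deduces {\bf Theorem \ref{thm:FK}}. Throughout, $k\ge2$ is
even, and we write
\[
 T=T^{(k)},\qquad u=u^{(k)},\qquad v=v^{(k)},\qquad p=a^{(k)},\qquad r=\log(p/a).
\]

\begin{definition}[step oscillation]
The \emph{step} at iteration $k$ is $d=(u^{(k)}-u^{(k+1)})/\eta$. The \emph{step
oscillation} is $\theta_k=\osc d$.
\end{definition}

The update \eqref{eq:even} says $(\tau+\eta)u^{(k+1)}=\tau(u-\eta r)$.
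Eliminating either $u^{(k+1)}$ or $u$ in favor of $d$ gives the two identities on
which the analysis rests:
\begin{equation}\label{eq:key}
 u+\tau r=(\tau+\eta)\,d,\qquad\qquad r=d-\frac{u^{(k+1)}}{\tau}.
\end{equation}

\subsection{Convergence analysis of the functional value gap}\label{sec:f}

\begin{theorem}[functional value gap]\label{thm:f}
For arbitrary masses $\alpha$ and $\beta$,
\[
 f(T^{(k)})-f(\hat T)\le\eta\beta\log n+\beta(\tau+\eta)\theta_k
 \le\eta\beta\log n+\frac{2\beta\tau L}{\eta}\lambda^{k/2-1}.
\]
\end{theorem}

The following four lemmas serve this theorem and the next two.

\begin{lemma}\label{lem:mass}
Let $x,y\ge0$ have the same mass $\beta$, and let $\delta=\frac12\|x-y\|_1$. Then
$\|x-y\|_\infty\le\delta\le\beta$, and $\ip z{x-y}\le\delta\osc z$ for every $z$.
If $x,y>0$, then also $\|x-y\|_1\le\beta\osc\log(x/y)$.
\end{lemma}
\begin{proof}
The positive and negative parts of $x-y$ both have mass $\delta$, which gives the
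first claims. For the last, let $s=\log(x/y)$. Equal masses imply
$\min s\le0\le\max s$. Since $x_i-y_i=x_i(1-e^{-s_i})\le x_is_i$, the positive
part has mass at most $\beta\max s$. By symmetry, the negative part has mass at
most $-\beta\min s$.
\end{proof}

\begin{lemma}\label{lem:soft}
The maps $A$ and $B$ are $1$-Lipschitz for $\osc$ and for $\|\cdot\|_\infty$.
Moreover, $\osc A(x)\le L$ for every $x$.
\end{lemma}
\begin{proof}
If $m\le x-y\le M$, a termwise comparison of the sums gives
$-M\le A(x)-A(y)\le-m$, and likewise for $B$. Corresponding terms of the sums
defining $A(x)_i$ and $A(x)_{i'}$ have ratio at most $e^{L/\eta}$, because
$0\le C\le L$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(\tilde u^{(k)},\tilde v^{(k)})$ be the iterates from any starting point.
For even $k\ge2$, we have $\osc(u^{(k)}-\tilde u^{(k)})\le2L\lambda^{k/2}$. In
particular,
\[
 \theta_k\le\frac{2L}{\eta}\lambda^{k/2}.
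\]
\end{lemma}
\begin{proof}
By \eqref{eq:soft} and Lemma \ref{lem:soft}, the difference
$u^{(2)}-\tilde u^{(2)}=\lambda(A(v^{(0)})-A(\tilde v^{(0)}))$ has oscillation at
most $2L\lambda$, and each further pair of updates multiplies the oscillation by
at most $\lambda$. The starting point $(u^{(2)},v^{(2)})$ gives
$\tilde u^{(k)}=u^{(k+2)}=u^{(k+1)}$.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $P\ge0$ have column sums $b$ and row sums $q$. For both $z=u$ and $z=A(v)$,
\[
 \ip C{T-P}\le\eta\beta\log n+\ip z{p-q}.
\]
\end{lemma}
\begin{proof}
For $z=u$, put $Q_{ij}=T_{ij}/b_j$ and $y=v-\eta\log b$. For $z=A(v)$, put
$Q_{ij}=T_{ij}/p_i$ and $y=v$. In both cases $C_{ij}=z_i+y_j-\eta\log Q_{ij}$.
Since $T$ and $P$ have the same column sums,
\[
 \ip C{T-P}=\ip z{p-q}+\eta\ip{-\log Q}{T}+\eta\ip{\log Q}{P}.
\]
The last term is non-positive because $Q\le1$. The quantity $\ip{-\log Q}T$ is a
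weighted sum of the Shannon entropies of the columns, respectively the rows, of
$Q$. Each entropy is at most $\log n$, and the weights add up to $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:f}]
Let $q=\hat T\one$. The convex function $\KL(\cdot,a)$ has gradient $r$ at $p$,
so $\KL(p,a)-\KL(q,a)\le\ip r{p-q}$. Lemma \ref{lem:cost} with $z=u$ and the
first identity in \eqref{eq:key} give
\[
 f(T)-f(\hat T)\le\eta\beta\log n+\ip{u+\tau r}{p-q}
 =\eta\beta\log n+(\tau+\eta)\ip d{p-q}.
\]
Lemma \ref{lem:mass} gives $\ip d{p-q}\le\beta\theta_k$, and Lemma \ref{lem:step}
bounds $\theta_k$.
\end{proof}

\subsection{Convergence analysis of the marginal constraint gap}\label{sec:m}

\begin{theorem}[marginal constraint gap]\label{thm:m}
If $a,b\in\Delta^n$, then
\[
 \|a^{(k)}-a\|_1\le\theta_k+\frac U{\tau+\eta}
 \le\frac{2L}{\eta}\lambda^{k/2}+\frac U{\tau+\eta}.
\]
\end{theorem}
\begin{proof}
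By \eqref{eq:soft} and Lemma \ref{lem:soft}, $\osc u^{(k+1)}\le\lambda U$. Lemma
\ref{lem:mass} and the second identity in \eqref{eq:key} give
\[
 \|p-a\|_1\le\osc r\le\osc d+\frac{\osc u^{(k+1)}}\tau
 \le\theta_k+\frac U{\tau+\eta}.
\]
Lemma \ref{lem:step} bounds $\theta_k$.
\end{proof}

\begin{remark}
The choice of seminorm explains why the optimum is not needed. The bound
$\osc u^{(k+1)}\le\lambda U$ holds after a single update, whatever its input. The
corresponding bound in \cite{FK} is $\|u^*\|_\infty\le\lambda U$. It concerns the
limit, so a convergence theorem is needed to carry it back to the iterates.
\end{remark}

\subsection{Convergence analysis of the OT distance gap}\label{sec:d}

\begin{theorem}[OT distance gap]\label{thm:d}
If $a,b\in\Delta^n$ and $Y$ is the rounding of $T^{(k)}$, then
\[
 \ip C{Y-\TOT}\le\eta\log n+L\|a^{(k)}-a\|_1
 \le\eta\log n+L\theta_k+\frac{LU}{\tau+\eta}.
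\]
\end{theorem}
\begin{proof}
In \eqref{eq:round} we have $X\le T$, and $Y-X$ has mass
$\delta=\frac12\|p-a\|_1$. Hence $\ip C{Y-T}\le L\delta$. Lemma \ref{lem:cost}
with $z=A(v)$, followed by Lemmas \ref{lem:mass} and \ref{lem:soft}, gives
\[
 \ip C{T-\TOT}\le\eta\log n+\ip{A(v)}{p-a}\le\eta\log n+L\delta .
\]
Add the two bounds and apply Theorem \ref{thm:m}.
\end{proof}

\begin{corollary}[stopping iteration bound]\label{cor:stop}
Let $a,b\in\Delta^n$, $n\ge2$ and $L,\epsilon>0$. Take $\eta=\epsilon/(3\log n)$
and $\tau=3LU/\epsilon$. Then $\ip C{Y-\TOT}\le\epsilon$ for every even $k\ge2$
with
\[
 k\ge2\Bigl(1+\frac{9LU\log n}{\epsilon^2}\Bigr)\log\frac{18L^2\log n}{\epsilon^2}.
\]
\end{corollary}
\begin{proof}
The condition reads $k\ge2(1+\tau/\eta)\log(6L^2/(\eta\epsilon))$. Since
$\lambda\le e^{-1/(1+\tau/\eta)}$, Lemma \ref{lem:step} gives
$L\theta_k\le\epsilon/3$. The other two terms in Theorem \ref{thm:d} are at most
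$\epsilon/3$ each.
\end{proof}

\begin{remark}
An iteration costs $\mathcal O(n^2)$ operations, so for bounded $L$ and $U$ the
total is $\tilde{\mathcal O}(n^2/\epsilon^2)$, as for the balanced algorithm
\cite{DGK,LYW}. The parameters in \cite[Theorem 4.11]{FK} have
$\tau/\eta=18nLUc_3/\epsilon^2$, which leads to
$\tilde{\mathcal O}(n^3/\epsilon^2)$.
\end{remark}

\subsection{The bounds of Fukunaga and Kasai}\label{sec:recover}

It remains to compare constants and to treat the clauses of Theorem \ref{thm:FK}
that mention $T^*$, $u^*$ or odd iterations.

We first identify $T^*$ and $u^*$. The matrix $T^*$ is positive. Otherwise, a
step of length $t\downarrow0$ towards a positive feasible matrix would lower
$-\eta\Ent$ by order $t\log(1/t)$ and raise the convex function $f$ by at most
$\mathcal O(t)$. With $a^*=T^*\one$, the Lagrange condition is therefore
$C_{ij}+\tau\log(a^*_i/a_i)+\eta\log T^*_{ij}=v^*_j$ for some $v^*$. Equivalently,
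\begin{equation}\label{eq:opt}
 T^*=T(u^*,v^*),\qquad u^*=-\tau\log(a^*/a).
\end{equation}
This pair is fixed by \eqref{eq:even} and \eqref{eq:odd}. It is the dual solution
of \cite{FK}, since it is a stationary point of their strictly convex dual
objective $\eta\|T(u,v)\|_1-\ip vb+\tau\ip a{e^{-u/\tau}}$.

\begin{proof}[Proof of Theorem \ref{thm:FK}]
Since $\tau/\eta\ge\lambda$ and $R\ge L/(2\eta)$, every $m\ge1$ satisfies
\begin{equation}\label{eq:E}
 E_m\ge4R\lambda^{(m-1)/2}\ge\frac{2L}\eta\lambda^{m/2}.
\end{equation}
We claim that $\theta_k\le2\epsilon'$. For $\epsilon'=E_k$, this follows from
\eqref{eq:E} and Lemma \ref{lem:step}. Suppose instead that
$\|\log(T/T^*)\|_\infty\le\epsilon'$. Reading one column gives
$\osc(u-u^*)\le2\eta\epsilon'$, and summing along rows gives
$\|\log(p/a^*)\|_\infty\le\epsilon'$. By \eqref{eq:key} and \eqref{eq:opt},
\[
 (\tau+\eta)d=(u-u^*)+\tau\log(p/a^*).
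\]
Taking oscillations proves the claim. Parts (a), (c) and (d) are now
substitutions.

\smallskip\noindent{\bf (a)} Theorem \ref{thm:f} bounds the gap by
$\eta\beta\log n+2\beta(\tau+\eta)\epsilon'$. For $n\ge2$ we have
$nR\ge n\log n>1$, so this is at most $\eta c_2+\tau c_1\epsilon'$. For $n=1$ the
gap is zero.

\smallskip\noindent{\bf (c)} Lemma \ref{lem:mass} and Theorem \ref{thm:m} give
$\|p-a\|_\infty\le\frac12\|p-a\|_1\le\epsilon'+U/(2(\tau+\eta))$.

\smallskip\noindent{\bf (d)} Theorem \ref{thm:d} bounds the gap by
$2L\epsilon'+\eta\log n+LU/(\tau+\eta)$. Moreover $c_3\ge\log n$, because
$\Ent\le1+\log n$ on $\Delta^n$.

\smallskip\noindent{\bf (b)} We have
$\eta\log(p/a^*)=(u-u^*)-(A(v)-A(v^*))$ and $v-v^*=B(u)-B(u^*)$. Apply Lemma
\ref{lem:soft}, then Lemma \ref{lem:step} with starting point $(u^*,v^*)$, and
then \eqref{eq:E}. This gives
\[
 \osc\log(p/a^*)\le\frac2\eta\osc(u-u^*)\le2E_k ,
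\]
so $\|p-a^*\|_\infty\le\beta E_k$ by Lemma \ref{lem:mass}. Since
$a_i,a_i^*\le\gamma$, we also have
$|a^*_i-a_i|\le\gamma|\log(a^*_i/a_i)|=\gamma|u^*_i|/\tau$. The first inequality
follows.

For odd $l$, \eqref{eq:odd} gives $\eta\log(b^{(l)}/b)=v^{(l-1)}-v^{(l+1)}$. By
\eqref{eq:soft} and Lemma \ref{lem:soft}, the map $v^{(l-1)}\mapsto v^{(l+1)}$ is
$\lambda$-Lipschitz for $\|\cdot\|_\infty$. As $v^{(0)}=0$, we obtain
\[
 \|\log(b^{(l)}/b)\|_\infty\le\lambda^{(l-1)/2}\|v^{(2)}\|_\infty/\eta .
\]
All row and column sums of $e^{-C/\eta}$ lie in $[ne^{-L/\eta},n]$. Hence
$\eta\log a+A(0)$ and $\eta\log b+B(0)$ have maximum norm at most $\eta R$, and
$\|v^{(2)}\|_\infty\le\eta R+\|u^{(1)}\|_\infty\le2\eta R$. The second inequality
now follows from \eqref{eq:E}.
\end{proof}

\begin{remark}[$\epsilon$-approximations]
The $\epsilon$-approximation clauses in \cite{FK} split $\epsilon$ equally among
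the terms of Theorem \ref{thm:FK}, so they follow as well. Their parameters are
\begin{align*}
 \text{(a)}\quad&\epsilon'=\frac{\epsilon}{2(\beta\|C\|_1+\tau c_1)},\qquad
   \eta=\frac\epsilon{2c_2};\\
 \text{(c)}\quad&\epsilon'=\frac\epsilon2,\qquad \tau=\frac{2U}\epsilon-\eta>0;\\
 \text{(d)}\quad&\epsilon'=\frac{\epsilon}{3(2nL+\|C\|_1)},\qquad
   \eta=\frac\epsilon{3c_3},\qquad \tau=\frac{6nLU}\epsilon .
\end{align*}
The final clauses of \cite[Theorem 4.9]{FK} print $a^*$ for $a$, and once
$2/\epsilon$ for $\epsilon/2$. We follow the version proved there. The bound with
$a^*$ also holds, by Lemma \ref{lem:mass} and
$\|\log(p/a^*)\|_\infty\le\epsilon'$.

With the parameters for (a), the stopping bound of \cite[Corollary 4.2]{FK} reads
\[
 k\ge3+2\Bigl(1+\frac\tau\eta\Bigr)\log\frac{4\tau R}{\eta\epsilon'} .
\]
It implies $\theta_k\le(4\tau R/\eta)\lambda^{k/2-1}\le\epsilon'$, which is all
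that the proof of (a) needs. The total cost is $\mathcal O(n^2k)$.
\end{remark}

\section{An exactly solvable example}

The term of Theorem \ref{thm:m} that does not decay with $k$ cannot be improved
by more than a factor of two in general. Take $n=2$ and
$a=b=(\frac12,\frac12)$, and let $C$ have rows $(0,0)$ and $(L,L)$, so that
$U=L$. Then $A(v)_2-A(v)_1=L$ for every $v$, and hence
$u^{(k)}_2-u^{(k)}_1=\lambda L$ for every $k\ge1$. For even $k\ge2$ it follows
that $\theta_k=0$ and $\log(a^{(k)}_1/a^{(k)}_2)=L/(\tau+\eta)$. Therefore
\[
 \|a^{(k)}-a\|_1=\tanh\frac{L}{2(\tau+\eta)} .
\]
As $\tau\to\infty$, this is asymptotic to half of the bound $U/(\tau+\eta)$.

\section{Conclusion}

The three gaps of SR--Sinkhorn are controlled by the oscillation of one step,
through the two forms \eqref{eq:key} of the update rule. This proves the theorems
of Fukunaga and Kasai without bounding the size of the optimal dual variables and
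without their entrywise convergence estimate for the transport matrices. Since
$\theta_k$ is computed from consecutive iterates in $\mathcal O(n)$ operations,
Theorems \ref{thm:f}, \ref{thm:m} and \ref{thm:d} can also be used as stopping
tests during a run.

\begin{thebibliography}{99}

\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn
iteration. \emph{NeurIPS}, 2017. arXiv:1705.09634.

\bibitem{Blondel} M.~Blondel, V.~Seguy, and A.~Rolet.
Smooth and sparse optimal transport. \emph{AISTATS}, 2018.

\bibitem{BCL} M.~Bravo, R.~Cominetti, and J.~Lee.
Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, 2026.

\bibitem{CS} S.~J.~K.~Chin and M.~Schiffer.
Annealed Sinkhorn with momentum: Certified unregularized optimal transport in
linear memory. arXiv:2609.33814, 2026.

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X.~Vialard.
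Scaling algorithms for unbalanced optimal transport problems.
\emph{Mathematics of Computation}, 87, 2018.

\bibitem{Cuturi} M.~Cuturi.
Sinkhorn distances: Lightspeed computation of optimal transport.
\emph{NeurIPS}, 2013.

\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin.
Computational optimal transport: Complexity by accelerated gradient descent is
better than by Sinkhorn's algorithm. \emph{ICML}, 2018.

\bibitem{FL} J.~Franklin and J.~Lorenz.
On the scaling of multidimensional matrices.
\emph{Linear Algebra and its Applications}, 114/115, 1989.

\bibitem{FK} T.~Fukunaga and H.~Kasai.
On the convergence of semi-relaxed Sinkhorn with marginal constraint and OT
distance gaps. arXiv:2205.13846, 2022.

\bibitem{Halpern} B.~Halpern.
Fixed points of nonexpanding maps.
\emph{Bulletin of the American Mathematical Society}, 73, 1967.

\bibitem{He} P.~He, O.~Khangaonkar, H.~Pirsiavash, Y.~Bai, and S.~Kolouri.
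Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.

\bibitem{Le} K.~Le, H.~Nguyen, Q.~M.~Nguyen, T.~Pham, H.~Bui, and N.~Ho.
On robust optimal transport: Computational complexity and barycenter
computation. \emph{NeurIPS}, 2021. arXiv:2102.06857.

\bibitem{LYW} J.~Luo, D.~Yang, and K.~Wei.
Improved complexity analysis of the Sinkhorn and Greenkhorn algorithms for
optimal transport. arXiv:2305.14939, 2023.

\bibitem{Nguyen} Q.~M.~Nguyen, H.~H.~Nguyen, Y.~Zhou, and L.~M.~Nguyen.
On unbalanced optimal transport: Gradient methods, sparsity and approximation
error. arXiv:2202.03618, 2022.

\bibitem{Pham} K.~Pham, K.~Le, N.~Ho, T.~Pham, and H.~Bui.
On unbalanced optimal transport: An analysis of Sinkhorn algorithm.
\emph{ICML}, 2020.

\bibitem{SVP} T.~S\'ejourn\'e, F.-X.~Vialard, and G.~Peyr\'e.
Faster unbalanced optimal transport: Translation invariant Sinkhorn and 1-D
Frank--Wolfe. \emph{AISTATS}, 2022. arXiv:2201.00730.

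\bibitem{Sparse}
\emph{The missing certificate: Sparse Sinkhorn for semi-relaxed optimal
transport}. arXiv:2612.10410, 2026.

\end{thebibliography}
\end{document}
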